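# Approximating $f$-Divergences with Rank Statistics: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the approximation theorem of Stein and de Frutos for rank-statistic $f$-divergences. We resample a uniform random variable conditionally on its rank and apply the tangent-line inequality for $f$. Convergence and all the rates follow from the resulting bound, and the one moment that has to be computed comes from counting gaps between sample points. The argument covers nondifferentiable entropy functions and gives explicit constants for every resolution $K$. We also recover the monotonicity theorem and the sliced convergence theorem, the latter without its continuity assumption.

## 1 Introduction

The $f$-divergences of Ali and Silvey (1966) and Csiszár (1967) compare two distributions $\mu$ and $\nu$ through their density ratio. Ranks offer a way to make this comparison without knowing the ratio. If $\mu=\nu$ is atomless, the rank of a draw from $\mu$ among $K$ draws from $\nu$ is uniform. De Frutos et al. (2024; 2026) built a training loss on the total variation distance between the law of this rank and the uniform law.

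Stein and de Frutos (2026) extended the construction to general $f$. Their approximation theorem (Thm. 2.5 there) says that the resulting quantity tends to the $f$-divergence as $K\to\infty$, at rates set by the smoothness of the density ratio. Theirs is the only proof of these rates that we know. It turns the rank histogram into a step function and compares it uniformly with the density ratio by way of the grid points $n/K$. This takes binning estimates, moduli of continuity, and the means and variances of Beta distributions. The case of a smooth $f$ and a Lipschitz ratio needs a second, separate argument.

In this paper, we derive every case from one inequality, (5) below, whose ingredients are classical. Bounding a Jensen gap by tangent lines is the converse Jensen inequality of Dragomir and Ionescu (1994, Thm. 1). Its form with an independent copy appears in Boucheron et al. (2005, Lem. 2). Our resampling step is one move of the beta-binomial Gibbs sampler (Diaconis et al., 2008). Its transition operator is the Bernstein–Durrmeyer operator, whose moments are well known (Durrmeyer, 1967; Derriennic, 1981). We obtain the first moment from Laplace's rule of succession, and the second from the first as in the method of exchangeable pairs (C. Stein, 1986). Our contribution is to combine these ideas, and we prove everything we need from them.

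### 1.1 Contributions

- We prove the approximation theorem in full and with explicit constants (Theorem 2.4). The proof uses no step function, grid, Beta integral or Bernstein approximation result.
- We obtain the rate $O(K^{-\alpha})$ for an $\alpha$-Hölder density ratio whenever $f'$ is Lipschitz on its range.
- We reprove the monotonicity theorem and show that the univariate and sliced approximations converge for all $\mu\ll\nu$. The proof of Theorem 2.4 does not depend on these results.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$ and $[K]=\{0,\dots,K\}$. A measure $\nu\in\mathcal P(\mathbb R)$ has CDF $R_\nu$ and quantile function $Q_\nu$. For $\alpha\in(0,1]$, a function $h$ is $\alpha$-Hölder with constant $H$ if $|h(u)-h(v)|\le H|u-v|^\alpha$ for all $u,v$.

## 2 One-Dimensional Rank-Statistic $f$-Divergences

We adopt the setting of Stein and de Frutos (2026). Thus $\mu,\nu\in\mathcal P(\mathbb R)$, the measure $\nu$ has no atoms, and $f\colon[0,\infty)\to\mathbb R\cup\{+\infty\}$ is an *entropy function*: it is convex and lower semicontinuous, $f(1)=0$, and $\lim_{t\to\infty}f(t)/t>0$. Put
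$$
D_{f,\nu}(\mu):=\int f\Big(\frac{\mathrm d\mu}{\mathrm d\nu}\Big)\,\mathrm d\nu
$$
if $\mu\ll\nu$, and $D_{f,\nu}(\mu):=+\infty$ otherwise.

**Definition 2.1.** Let $Y\sim\mu$ and $Y_1,Y_2,\dots\sim\nu$ be independent. For $K\in\mathbb N$, let $Q^{(K)}_{\mu\mid\nu}$ be the probability mass function of $\#\{1\le j\le K:Y_j\le Y\}$. The *rank-statistic $f$-divergence* is
$$
D^{(K)}_{f,\nu}(\mu):=\frac1{K+1}\sum_{n=0}^K f\big((K+1)\,Q^{(K)}_{\mu\mid\nu}(n)\big).
$$

These quantities form an increasing sequence of lower bounds (Stein and de Frutos, 2026, Thm. 2.3).

**Theorem 2.2.** *For every $K\in\mathbb N$, the functional $D^{(K)}_{f,\nu}$ is convex and weakly lower semicontinuous on $\mathcal P(\mathbb R)$, and*
$$
D^{(K)}_{f,\nu}(\mu)\le D^{(K+1)}_{f,\nu}(\mu)\le D_{f,\nu}(\mu).\tag{1}
$$

*Proof.* See Appendix B.1. ∎

### 2.1 Approximation properties

For the rest of this section, let $\mu\ll\nu$ and set
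$$
r:=\frac{\mathrm d\mu}{\mathrm d\nu}\circ Q_\nu,\qquad \delta_K:=\frac1{3(K+2)}.
$$
Let $U,W_1,W_2,\dots$ be independent and uniform on $(0,1)$, and let
$$
A:=\#\{1\le j\le K:W_j\le U\}.
$$
Let $V$ be a conditionally independent copy of $U$ given $A$. Then $(U,V)$ and $(V,U)$ have the same law.

**Lemma 2.3 (Resampling given the rank).** *The rank $A$ is uniform on $[K]$, and*
$$
\mathbb E[U-V\mid U]=\frac{2U-1}{K+2},\qquad \mathbb E[(U-V)^2]=\delta_K.\tag{2}
$$
*Moreover, $Z_K:=\mathbb E[r(U)\mid A]=\mathbb E[r(V)\mid U,A]$ satisfies*
$$
D^{(K)}_{f,\nu}(\mu)=\mathbb E[f(Z_K)],\qquad D_{f,\nu}(\mu)=\mathbb E[f(r(U))].\tag{3}
$$

*Proof.* All orderings of $U,W_1,\dots,W_{K+1}$ are equally likely. Hence $A$ is uniform and, given the ordering of $U,W_1,\dots,W_K$, the point $W_{K+1}$ is equally likely to fall into each of the $K+2$ gaps they leave. Exactly $A+1$ of these gaps lie to the left of $U$. Since $\mathbb P(W_{K+1}\le U\mid U,A)=U$, we get
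$$
\mathbb E[V\mid U,A]=\mathbb E[U\mid A]=\mathbb P(W_{K+1}\le U\mid A)=\frac{A+1}{K+2}.
$$
Together with $\mathbb E[A\mid U]=KU$, this gives the first identity in (2). The second follows because $\mathbb E[V^2]=\mathbb E[U^2]$:
$$
\mathbb E[(U-V)^2]=2\,\mathbb E[U(U-V)]=\frac{2\,\mathbb E[U(2U-1)]}{K+2}=\delta_K.
$$

As $\nu$ is atomless, $Q_\nu$ is strictly increasing. So $A$ is also the rank of $Q_\nu(U)\sim\nu$ among the $Q_\nu(W_j)\sim\nu$, $j\le K$. Weighting by $r(U)$ changes the law of $Q_\nu(U)$ to $\mu$. Therefore $Q^{(K)}_{\mu\mid\nu}(n)=\mathbb E[r(U)\mathbf 1_{\{A=n\}}]$, that is, $Z_K=(K+1)Q^{(K)}_{\mu\mid\nu}(A)$. Now (3) restates the two definitions. ∎

We can now prove the main result. Items 1–3, together with item 4 for $\alpha=1$, give all cases of Stein and de Frutos (2026, Thm. 2.5).

**Theorem 2.4 (Convergence and rates).** *Let $r\in\mathcal C([0,1])$, and let $f$ be $L$-Lipschitz on the interval $I:=r([0,1])$. Then $\Delta_K:=D_{f,\nu}(\mu)-D^{(K)}_{f,\nu}(\mu)$ is nonnegative, and the following hold.*

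1. *$\Delta_K\to0$ as $K\to\infty$.*
2. *If $r$ is $\alpha$-Hölder with constant $H$, then $\Delta_K\le LH\,\delta_K^{\alpha/2}$.*
3. *If $r\in\mathcal C^2([0,1])$, then $\Delta_K\le\frac L2\big(3\|r'\|_\infty+\|r''\|_\infty\big)\,\delta_K$.*
4. *If $r$ is $\alpha$-Hölder with constant $H$ and $f'$ is $M$-Lipschitz on $I$, then $\Delta_K\le\frac12MH^2\,\delta_K^{\alpha}$. For $f\in\mathcal C^2([0,\infty))$, one can take $M=\max_I f''$.*

*Proof.* If $r$ is constant, then $\Delta_K=0$ by (3). Otherwise, read $f'$ as the right derivative of $f$ on $I$, or the left derivative at $\max I$. By convexity (Lemma A.1),
$$
|f'(x)|\le L,\qquad f(x)-f(y)\le f'(x)(x-y),\qquad x,y\in I.\tag{4}
$$
Put $g:=f'\circ r$. By (3) and Jensen's inequality, $\Delta_K\ge0$. Taking $x=r(U)$ and $y=Z_K=\mathbb E[r(V)\mid U,A]\in I$ in (4) yields
$$
\boxed{\ \Delta_K\le\mathbb E\big[g(U)\,\big(r(U)-r(V)\big)\big].\ }\tag{5}
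$$
Each claim now follows from (5) and (2).

1. Let $\varepsilon>0$. As in Korovkin (1960), uniform continuity gives a constant $C$ with $|r(u)-r(v)|\le\varepsilon+C(u-v)^2$. Thus $\Delta_K\le L\varepsilon+LC\delta_K$. Let $K\to\infty$ and then $\varepsilon\to0$.

2. Since $t\mapsto t^{\alpha/2}$ is concave, $\Delta_K\le LH\,\mathbb E|U-V|^\alpha\le LH\delta_K^{\alpha/2}$.

3. Expand $r(V)$ around $U$ and condition the linear term on $U$:
$$
\Delta_K\le\mathbb E\Big[g(U)\,r'(U)\,\frac{2U-1}{K+2}\Big]+\frac L2\|r''\|_\infty\,\delta_K.
$$
As $\mathbb E|2U-1|=\frac12$, the first term is at most $\frac32L\|r'\|_\infty\delta_K$.

4. Swap $U$ and $V$ in (5), average the two bounds, and use the concavity of $t\mapsto t^\alpha$:
$$
\Delta_K\le\tfrac12\,\mathbb E\big[(g(U)-g(V))(r(U)-r(V))\big]\le\tfrac12MH^2\,\mathbb E|U-V|^{2\alpha}\le\tfrac12MH^2\delta_K^\alpha.\qquad∎
$$

We illustrate the bounds on common entropy functions.

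**Example 2.1 (Scope and sharpness of the fast rate).**

- Suppose that $r$ is Lipschitz and positive on $[0,1]$. Item 4 then gives the rate $O(K^{-1})$ for the Kullback–Leibler, Jensen–Shannon and squared Hellinger divergences, although their generators are not in $\mathcal C^2([0,\infty))$.
- Let $f(t)=\frac12(t-1)^2$ and $r(u)=2u$. By (3) and (2),
$$
\Delta_K=\tfrac12\,\mathbb E\big[\operatorname{Var}(r(U)\mid A)\big]=\tfrac14\,\mathbb E\big[(r(U)-r(V))^2\big]=\delta_K.
$$
So the order $K^{-1}$ cannot be improved, and item 4 is off by a factor of two here.

If no rate is wanted, the regularity assumptions can be dropped.

**Theorem 2.5 (Convergence without regularity).** *For every entropy function $f$ and every $\mu\ll\nu$, we have $D^{(K)}_{f,\nu}(\mu)\uparrow D_{f,\nu}(\mu)\in[0,\infty]$.*

*Proof.* See Appendix B.2. ∎

## 3 Sliced Rank-Statistic $f$-Divergences

We now pass to $\mu,\nu\in\mathcal P(\mathbb R^d)$. Write $\mu_s,\nu_s$ for their images under $x\mapsto s^\top x$, and $\sigma$ for the normalized surface measure on $\mathbb S^{d-1}$. Suppose that $\sigma$-almost every $\nu_s$ is atomless.

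**Definition 3.1 (Sliced divergences).** Set
$$
\mathbf D^{(K)}_{f,\nu}(\mu):=\int D^{(K)}_{f,\nu_s}(\mu_s)\,\mathrm d\sigma(s),\qquad
\mathrm{SD}_{f,\nu}(\mu):=\int D_{f,\nu_s}(\mu_s)\,\mathrm d\sigma(s).
$$

The next result is Stein and de Frutos (2026, Thm. 3.2), without the assumption that the projected density ratios are continuous.

**Theorem 3.2.** *Each $\mathbf D^{(K)}_{f,\nu}$ is convex. If $\mu\ll\nu$, then, as $K\to\infty$,*
$$
\mathbf D^{(K)}_{f,\nu}(\mu)\uparrow\mathrm{SD}_{f,\nu}(\mu)\le D_{f,\nu}(\mu).
$$

*Proof.* See Appendix B.3. ∎

## 4 Conclusions, Future Work, and Limitations

We reduced the approximation theorem for rank-statistic $f$-divergences to the tangent-line bound (5) and the moments (2). The derivation of (5) uses only that $Z_K$ is a conditional expectation. It may therefore also be useful for other discretizations, such as the spline versions suggested by Stein and de Frutos (2026).

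Our argument controls the divergence only. It does not give the uniform convergence of the rescaled histogram to $r$, which is an intermediate step of the original proof. We have not revisited the finite-sample bounds or the central limit theorems of that paper.

## Appendix

Appendix A records two textbook facts about convex functions. Appendix B proves Theorems 2.2, 2.5 and 3.2.

## A Well-known results

**Lemma A.1 (Tangent lines).** *Let $f$ be convex and $L$-Lipschitz on $I=[a,b]$, where $a<b$. Let $f'$ be its right derivative on $[a,b)$ and its left derivative at $b$. Then $f'$ is nondecreasing, hence measurable, and (4) holds.*

*Proof.* The difference quotients of $f$ lie in $[-L,L]$ and are nondecreasing in each endpoint. ∎

**Lemma A.2 (Jensen's inequality).** *An entropy function $f$ is bounded below. For every integrable $X\ge0$ and every sub-$\sigma$-field $\mathcal G$, we have $\mathbb E[f(\mathbb E[X\mid\mathcal G])]\le\mathbb E[f(X)]$.*

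*Proof.* The function $f$ is lower semicontinuous and positive outside a compact set, so it is bounded below. It is the supremum of countably many affine functions $\ell$, and each satisfies $\ell(\mathbb E[X\mid\mathcal G])\le\mathbb E[f(X)\mid\mathcal G]$ almost surely. ∎

## B Proofs of theorems

### B.1 Proof of Theorem 2.2

Items 1 and 2 below are the arguments of Stein and de Frutos (2026). In item 3, we replace their stochastic matrix by the operation of forgetting the last comparison.

*Proof.*

1. Conditioning on $Y$ gives $Q^{(K)}_{\mu\mid\nu}(n)=\binom Kn\int R_\nu^n(1-R_\nu)^{K-n}\,\mathrm d\mu$. This is affine in $\mu$, and weakly continuous because $R_\nu$ is bounded and continuous. So $D^{(K)}_{f,\nu}$ inherits convexity and lower semicontinuity from $f$.

2. The second inequality in (1) is trivial unless $\mu\ll\nu$. In that case it follows from (3) and Lemma A.2.

3. For a word $x\in\{0,1\}^K$, let $p(x)$ be the probability that $(\mathbf 1_{\{Y_j\le Y\}})_{j\le K}=x$. Let $q(x)$ be the same probability when $Y\sim\nu$. Words with the same number $n$ of ones are equally likely, and the rank is uniform when $Y\sim\nu$. Hence $\binom Kn p(x)=Q^{(K)}_{\mu\mid\nu}(n)$ and $\binom Kn q(x)=\frac1{K+1}$. Since $p(x)=p(x0)+p(x1)$, and likewise for $q$, convexity gives
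$$
D^{(K)}_{f,\nu}(\mu)=\sum_x q(x)f\Big(\frac{p(x)}{q(x)}\Big)\le\sum_x\sum_{i=0}^1q(xi)f\Big(\frac{p(xi)}{q(xi)}\Big)=D^{(K+1)}_{f,\nu}(\mu).\qquad∎
$$

### B.2 Proof of Theorem 2.5

Combining Jensen's inequality with Fatou's lemma is a standard way to pass to limits in $f$-divergences; see, e.g., Covington and Miller (2026, Cor. 4.8). Here (2) takes the place of the martingale convergence theorem.

*Proof.* Both $U$ and $V$ are uniform. So for every $H$-Lipschitz function $h$ on $[0,1]$,
$$
\mathbb E|r(U)-Z_K|\le\mathbb E|r(U)-r(V)|\le2\|r-h\|_{L^1}+H\sqrt{\delta_K}.
$$
Lipschitz functions are dense in $L^1([0,1])$. Hence $Z_K\to r(U)$ in $L^1$, and almost surely along a subsequence $(K_i)$. As $f$ is lower semicontinuous and bounded below, Fatou's lemma gives
$$
\mathbb E[f(r(U))]\le\liminf_{i\to\infty}\mathbb E[f(Z_{K_i})].
$$
The claim follows from (3), (1) and $D^{(0)}_{f,\nu}(\mu)=f(1)=0$. ∎

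### B.3 Proof of Theorem 3.2

*Proof.* The functions $s\mapsto D^{(K)}_{f,\nu_s}(\mu_s)$ are measurable by Fubini's theorem and almost everywhere nonnegative by (1). Convexity follows from Theorem 2.2, since $\mu\mapsto\mu_s$ is affine.

If $\mu\ll\nu$, then $\mu_s\ll\nu_s$ for every $s$. Theorem 2.5 and monotone convergence therefore give $\mathbf D^{(K)}_{f,\nu}(\mu)\uparrow\mathrm{SD}_{f,\nu}(\mu)$. Finally, for $X\sim\nu$,
$$
\frac{\mathrm d\mu_s}{\mathrm d\nu_s}(s^\top X)=\mathbb E\Big[\frac{\mathrm d\mu}{\mathrm d\nu}(X)\,\Big|\,s^\top X\Big].
$$
Lemma A.2 yields $D_{f,\nu_s}(\mu_s)\le D_{f,\nu}(\mu)$, and integrating over $s$ completes the proof. ∎
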